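# Topology Sets the Recovery Rate of Entropic Riemannian Transport Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic optimal transport on a Riemannian manifold returns a coupling, while applications often need one output point per input. Micheli, Sapora, Monod and Bhatt prove that barycentric surrogates of a learned coupling converge in $L^2$ on Cartan–Hadamard manifolds. We determine how far such a guarantee extends when the barycenter may be replaced by another rule.

Fix a connected complete manifold, a compactly supported source, a compact set $K$ with more than one point, $\varepsilon>0$ and $q\in[2,\infty)$. We consider the worst $L^q$ error over all targets on $K$ and all continuous potentials with semidual gap at most $\varepsilon\delta^2$. Let $\kappa$ be the least dimension in which small neighborhoods of $K$ fail to contract in the manifold. Among surrogates that stay close to concentrated conditional laws, randomized or not, the optimal error has order $\delta$ for $q<\kappa+1$, $\delta\log^{1/q}(1/\delta)$ for $q=\kappa+1$, and $\delta^{(\kappa+1)/q}$ for $q>\kappa+1$. In this class, the best worst-case mean squared error from $N$ target samples has order $1/N$ on $\mathbb S^2$ and $(\log N)/N$ on $\mathrm{SO}(3)$.

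For surrogates that need only predict within a constant factor of optimally, we find the optimal Hölder exponent when $K$ is a Lipschitz neighborhood retract. It equals one exactly when $q\le2\kappa$. If the source has no atoms, deterministic surrogates attain all these rates.

## 1 Introduction

Optimal transport (OT) between distributions of directions, rotations or rigid poses is naturally posed on a manifold. With entropic regularization, its solution assigns a probability law to each source point. A task such as pose refinement needs a single point, so the law must be summarized. The summary, called a *transport surrogate*, should be accurate whenever the learned coupling is accurate.

Entropic Riemannian Neural Optimal Transport [1] learns the coupling through one Schrödinger potential. On Cartan–Hadamard manifolds, its barycentric surrogate converges in $L^2$ because barycenters contract the $W_1$ distance [2]. If the semidual gap is $\varepsilon\delta^2$, this contraction and Pinsker's inequality give an error $O(\delta)$. The experiments of [1] also use $\mathbb S^2$, $\mathrm{SO}(3)$ and $\mathrm{SE}(3)$. There the theory covers heat-smoothed laws, but not the points extracted from them.

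Earlier work suggests why. Lipschitz stability of barycenters survives positive curvature inside suitably small balls [3]. Globally, a connected finite polyhedron with a continuous symmetric mean is contractible [4], and Ellis [5] bounds from below the singular sets of location statistics on spheres. Huckemann and Lytchak [6] show that Fréchet means on closed manifolds have no continuous selection on any open set of laws. Hundrieser, Eltzner and Huckemann [7] show that generalized Fréchet means cannot be estimated uniformly near a law with several means.

These obstructions do not determine the best rate for a transport surrogate. Its error is averaged over source points, and it may place its discontinuities differently for each of them. We show that this averaging removes the obstruction up to a precise threshold, and we compute the loss beyond it.

Several of our tools come from the analysis of manifold-valued Sobolev maps. Our first construction applies the translated singular projection of Hardt and Lin [8], which builds on Federer and Fleming [9], to extrinsic means [10]. Our second undoes a topological degree on a thin set, in the spirit of dipole constructions [11]. The logarithm is an analogue of vortex energy [12], and we count large increments with a maximal function as in [13]. The removal of randomness is inspired by averaging along irregular curves [14].

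*We make three contributions.* First, we find the optimal worst-case recovery rate, up to constants, among surrogates that follow concentrated conditional laws. This holds at fixed $\varepsilon$ for compact supports in any connected complete manifold. Second, we find the optimal exponent among approximately optimal predictors, when the target domain is a Lipschitz neighborhood retract. It has a different threshold and an additional regime. Third, we transfer the rates of the first class to estimation from samples. The parametric rate of Euclidean entropic maps [15] is attainable in mean square on simply connected manifolds, whereas on $\mathrm{SO}(3)$ every member of that class loses a logarithm in the worst case.

## 2 Background

Throughout, $\mathcal M$ is a smooth, connected, complete Riemannian manifold without boundary, with distance $d$ and cost $c=d^2/2$. We fix $\varepsilon>0$, $q\in[2,\infty)$, a probability measure $\mu$ with compact support $K_\mu$, and a compact set $K\subset\mathcal M$ with at least two points. The open $\eta$-neighborhood of $K$ is $K^\eta$. Unless stated otherwise, constants $C$ may depend on these data and on the surrogate. They never depend on the target, the potential, the gap or the sample size.

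**Gibbs Plans and the Semidual Gap.** For $\nu\in\mathcal P(K)$ and $g\in C(K)$, put

$$\mathcal T_\nu g(x)=-\varepsilon\log\int e^{(g(y)-c(x,y))/\varepsilon}\,\nu(dy),\qquad \mathcal J_\nu(g)=\int g\,d\nu+\int\mathcal T_\nu g\,d\mu,$$

$$\pi_{\nu,g}(dx,dy)=e^{(\mathcal T_\nu g(x)+g(y)-c(x,y))/\varepsilon}\,\mu(dx)\,\nu(dy).$$

Let $\mathcal G$ be the set of these plans, and write $\pi_x$ for the conditional laws of $\pi\in\mathcal G$. The entropic optimal plan $\pi_\nu^\star$ belongs to $\mathcal G$ and satisfies the gap identity [1, 16]

$$\varepsilon\,\mathrm{KL}(\pi^\star_\nu\,\|\,\pi_{\nu,g})=\mathrm{OT}_\varepsilon(\mu,\nu)-\mathcal J_\nu(g).\tag{1}$$

**Transport Surrogates.** A *surrogate* $T$ assigns to each $\pi\in\mathcal G$ a Borel map $T_\pi:K_\mu\times[0,1]\to\mathcal M$. We evaluate it at $(X,U)$, where $X\sim\mu$ and $U$ is an independent uniform seed. It is *deterministic* if it ignores $U$. Its dependence on $\pi$ is unrestricted. Its *recovery error* is

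$$\mathcal E_T(\delta)=\sup\Big\{\|d(T_{\pi_{\nu,g}},T_{\pi^\star_\nu})\|_q:\ \nu\in\mathcal P(K),\ g\in C(K),\ \mathrm{OT}_\varepsilon(\mu,\nu)-\mathcal J_\nu(g)\le\varepsilon\delta^2\Big\}.$$

**Two Notions of Fidelity.** A constant surrogate has zero error, so the output must be tied to the plan. We use two properties of Cartan–Hadamard barycenters.

- $T$ is *faithful* if there is a nondecreasing $\beta:[0,\infty)\to[0,\infty)$ with $\beta(0+)=0$ such that, for all $\pi\in\mathcal G$ and $y\in K$,
$$d(T_\pi,y)\le\beta\big(W_1(\pi_X,\delta_y)\big)\quad\text{almost surely.}$$
- $T$ is *predictive* if there is $C$ such that, for all $\pi\in\mathcal G$ and Borel $S:K_\mu\to\mathcal M$,
$$\|d(T_\pi,Y)\|_q\le C\,\|d(S(X),Y)\|_q,$$
where $(X,Y)\sim\pi$ is independent of $U$.

Every measurable selection of Fréchet means is faithful, with $\beta(s)=2\sqrt{s\operatorname{diam}K}$, and is predictive for $q=2$.

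The geodesic Gaussian modes used in [1] are also faithful. Such a mode $z$ maximizes $\int\psi(d(z,\cdot))\,d\pi_x$, where $\psi(s)=e^{-s^2/4t}$. Comparing with $y\in K$ gives $d(z,K)\le\operatorname{diam}K$ and $\psi(d(z,y))\ge1-2\operatorname{Lip}(\psi)W_1(\pi_x,\delta_y)$.

**The Topological Index.** Let $\kappa=\kappa(K,\mathcal M)$ be the least $k\ge1$ with the following property: for every $\eta>0$, some continuous map from a finite simplicial complex of dimension at most $k$ into $K^\eta$ is not null-homotopic in $\mathcal M$. Set $\kappa=\infty$ if there is no such $k$.

If $\mathcal M$ is $(k-1)$-connected, then $\kappa\ge k$. If some map $\mathbb S^k\to K$ is not null-homotopic in $\mathcal M$, then $\kappa\le k$. For a closed manifold with $K=\mathcal M$, the index is therefore the degree of the first nontrivial homotopy group.

## 3 Dithered Transport Surrogates

We now describe the surrogates that attain the optimal rates. Both start from the Euclidean mean of a conditional law and return it to the manifold through a map with a small singular set.

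**Singular Projections.** Embed $\mathcal M$ smoothly and properly in $\mathbb R^n$, and let $\mathrm{pr}:\mathcal N\to\mathcal M$ be a smooth retraction of an open neighborhood. For $\rho\in\mathcal P(K)$, set

$$m(\rho)=\int y\,\rho(dy),\qquad\sigma(\rho)^2=\int|y-m(\rho)|^2\,\rho(dy).$$

Let $k=\kappa$ if $\kappa<\infty$, and $k=n$ otherwise. Take a cube $Q$ containing the closed Euclidean $1$-neighborhood of the convex hull of $K$. Triangulate it, and let $\mathcal L$ be the union of the closed simplices meeting $K$. Superscripts denote skeleta.

By the definition of $\kappa$, a sufficiently fine triangulation has $\mathcal L\subset\mathcal N$ and makes $\mathrm{pr}|_{\mathcal L^{(k-1)}}$ null-homotopic. For $k=1$ this uses connectedness. Fix $r\in(0,1]$ so that $\mathcal L$ contains the closed Euclidean $3r$-neighborhood of $K$.

Appendix B.1 constructs Lipschitz functions $\lambda_1,\lambda_2:Q\to[0,1]$ and three maps. The first is a Borel map $R:Q\to\mathcal M$ with relatively compact range. It satisfies $R=\mathrm{pr}$ and $\lambda_1=1$ on $\mathcal L$, and

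$$\lambda_1(z)\,d(R(z),R(z'))\le C|z-z'|,\qquad\operatorname{vol}\{\lambda_1\le s\}\le Cs^{k+1}.\tag{2}$$

If $\kappa=\infty$, then $\lambda_1\equiv1$. The second is a Borel map $P:Q\to Q^{(k-1)}$ that sends each simplex into itself and satisfies

$$\lambda_2(z)\,|P(z)-P(z')|\le C|z-z'|,\qquad\operatorname{vol}\{\lambda_2\le s\}\le Cs^{k}.\tag{3}$$

The third is a Lipschitz homotopy $H$ from a constant $o\in\mathcal M$ to $\mathrm{pr}|_{\mathcal L^{(k-1)}}$.

**Dither.** We use a vector $a=a(X,U)$ with $|a|\le r$ such that

$$m(\pi_X)+a\ \text{ has a Lebesgue density at most }C,\quad\text{uniformly in }\pi\in\mathcal G.\tag{4}$$

The *seeded* choice is a function of $U$ that is uniform on the ball of radius $r$. When $\mu$ has no atoms, Lemma B.4 gives a choice depending on $X$ alone.

**The Two Surrogates.** Write $m=m(\pi_X)$, $\sigma=\sigma(\pi_X)$ and $\chi(t)=\min\{1,\max\{0,t-1\}\}$. With $\operatorname{dist}$ the Euclidean distance, the *dithered projection* is

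$$T^{\mathrm{proj}}_\pi=R\big(m+\chi(\operatorname{dist}(m,K)/r)\,a\big).$$

For the second surrogate, suppose $\kappa<\infty$. When $\operatorname{dist}(m,K)\le r$, define a path $\Gamma(m,a,\cdot):[0,1]\to\mathcal M$ from $o$ to $\mathrm{pr}(m)$. On successive thirds of $[0,1]$, it follows $H(P(m+a),\cdot)$, the projected segment from $P(m+a)$ to $m+a$, and the projected segment from $m+a$ to $m$. Both segments lie in $\mathcal L$. Put

$$w=4(\sigma/r)^{q/k},\qquad\tau=\chi\big(\lambda_2(m+a)/w\big),$$

with $\tau=1$ if $\sigma=0$. The *dithered contraction* $T_\pi^{\mathrm{con}}$ equals $o$ if $\tau=0$ and $\Gamma(m,a,\tau)$ otherwise. It is well defined because $\tau>0$ forces $\operatorname{dist}(m,K)\le\sigma<r$.

## 4 Theoretical Guarantees

All statements are made under the standing assumptions of Section 2. Proofs are in Appendix B.

**Faithful Surrogates.** For $\delta>0$, define

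$$\omega(\delta)=\begin{cases}\delta,&q<\kappa+1,\\ \delta\log^{1/q}(e+1/\delta),&q=\kappa+1,\\ \delta^{(\kappa+1)/q},&q>\kappa+1.\end{cases}$$

This function is increasing and satisfies $\omega(t\delta)\le\max\{1,t\}\,\omega(\delta)$.

**Theorem 4.1 (Optimal Rate for Faithful Surrogates).** *Every faithful surrogate $T$ satisfies*

$$\mathcal E_T(\delta)\ge C^{-1}\omega(\delta)\qquad\text{for all }\delta\in(0,1].$$

*The dithered projection is faithful and predictive, and satisfies $\mathcal E_{T^{\mathrm{proj}}}(\delta)\le C\omega(\delta)$. It can be taken deterministic if $\mu$ has no atoms.*

The lower bound does not rely on singular targets. Given any $\nu_0$ with support $K$, its proof uses only targets whose densities with respect to $\nu_0$ are bounded above and below, uniformly in $\delta$.

**Predictive Surrogates.** A predictive surrogate may make a large error on a rare set of inputs. This freedom moves the threshold from $\kappa+1$ to $2\kappa$. Define

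$$\alpha=\begin{cases}1,&q\le2\kappa,\\ \kappa/(q-\kappa),&2\kappa<q\le\kappa(\kappa+1),\\ (\kappa+1)/q,&q>\kappa(\kappa+1).\end{cases}$$

**Theorem 4.2 (Optimal Exponent for Predictive Surrogates).** *There is a predictive surrogate with $\mathcal E_T(\delta)\le C\delta^\alpha$, deterministic if $\mu$ has no atoms. If $K$ is a Lipschitz retract of one of its neighborhoods, then no predictive surrogate has $\mathcal E_T(\delta)=O(\delta^{\alpha'})$ as $\delta\downarrow0$ for any $\alpha'>\alpha$.*

The extra hypothesis holds for compact smooth submanifolds, with or without boundary.

**Uniform Constants and Sample Complexity.** For $q=2$, the seeded constructions have constants that do not deteriorate with the regularization.

**Corollary 4.3 (Mean Square Recovery).** *Let $q=2$ and use the seeded dither. The dithered projection satisfies $\mathcal E_{T^{\mathrm{proj}}}(\delta)\le C\omega(\delta)$, and there is a predictive surrogate with*

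$$\mathbb E\,d(T_{\pi_{\nu,g}},T_{\pi_\nu^\star})^2\le C\,\frac{\mathrm{OT}_\varepsilon(\mu,\nu)-\mathcal J_\nu(g)}{\varepsilon}.$$

*Both constants depend only on $\mathcal M$ and $K$.*

Now suppose that $\mu$ is known and $\nu$ is observed through $N$ independent samples. Define

$$\mathcal R_N(T)=\inf_{\widehat T}\ \sup_{\nu\in\mathcal P(K)}\big(\mathbb E\,d(\widehat T(X,U),T_{\pi_\nu^\star}(X,U))^q\big)^{1/q},$$

where the infimum runs over all estimators and $(X,U)$ is independent of the sample.

**Corollary 4.4 (Estimation from Samples).** *Every surrogate satisfies $\mathcal R_N(T)\ge C^{-1}\mathcal E_T(N^{-1/2})$. In particular, every faithful surrogate has $\mathcal R_N(T)\ge C^{-1}\omega(N^{-1/2})$. The plug-in estimator gives $\mathcal R_N(T^{\mathrm{proj}})\le C\omega(N^{-1/2})$.*

## 5 Examples

**The Benchmark Geometries.** The table specializes the theorems to the manifolds used in [1]. The last two columns list the $q\in[2,\infty)$ for which error $O(\delta)$ is attainable.

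| Target domain $K$ | $\kappa$ | Best faithful $L^2$ rate | Faithful | Predictive |
|---|---|---|---|---|
| Compact subset of $\mathbb H^2$ or $\mathrm{SPD}(3)$ | $\infty$ | $\delta$ | all $q$ | all $q$ |
| $\mathbb S^p$, $p\ge2$ | $p$ | $\delta$ | $q<p+1$ | $q\le2p$ |
| $\mathrm{SO}(3)$ | $1$ | $\delta\sqrt{\log(1/\delta)}$ | none | $q=2$ |
| $\mathrm{SO}(3)\times$ closed ball, in $\mathrm{SE}(3)$ | $1$ | $\delta\sqrt{\log(1/\delta)}$ | none | $q=2$ |

Flat tori have $\kappa=1$ and so behave like $\mathrm{SO}(3)$, despite having zero curvature. On the unit sphere, the dithered projection can be made explicit. One may take $R(z)=z/|z|$ with $R(0)$ arbitrary, $\lambda_1(z)=\min\{1,2|z|\}$ and $r=1/6$.

**Barycenters on the Sphere.** The linear $L^2$ rate on $\mathbb S^2$ cannot be obtained by a careful choice among Fréchet means. The following example adapts the perturbation argument of [7] to Gibbs plans.

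**Proposition 5.1 (No Uniform Rate for Fréchet Means).** *Let $K=\mathcal M=\mathbb S^2$ be the unit sphere. If $T$ selects a Fréchet mean of each conditional law, then $\inf_{\delta>0}\mathcal E_T(\delta)>0$. The same holds for geodesic Gaussian modes at any fixed $t\ge\pi^2/2$.*

## 6 Discussion and Limitations

Nonpositive curvature makes the barycenter stable, but it is not needed for a stable surrogate to exist. In the settings of Theorems 4.1 and 4.2, the optimal orders depend on the geometry only through $\kappa$.

The fidelity assumptions matter. The tangential average $\exp_x\int\log_x y\,\pi_x(dy)$ of Haviv et al. [17], with a measurable choice of logarithm, has error $O(\delta)$ because it is a Lipschitz function of a bounded linear statistic. Theorem 4.1 therefore shows that it is not faithful when $\kappa<\infty$.

Our lower bounds are worst-case statements over targets and continuous potentials. They do not exclude a faster rate with constants depending on the target. Theorem 4.2 identifies an exponent and does not give a matching lower bound at every $\delta$. Outside Corollary 4.3, the constants may be exponential in $1/\varepsilon$. Finally, the deterministic dither is only Borel measurable, and we make no efficiency claim for the construction on a general manifold.

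## Appendix A. Review of Standard Tools

**(F1) Nearby maps.** On compact subsets of $\mathcal M$, geodesic and Euclidean distances are comparable. The map $\mathrm{pr}$ is Lipschitz on compact subsets of $\mathcal N$. Two sufficiently close maps into a fixed compact subset of $\mathcal M$ are homotopic, by projecting the segments between them.

**(F2) Lipschitz approximation.** Let $f$ be a continuous map from a compact Euclidean set to $\mathcal M$, Lipschitz on a closed subset $B$. Then $f$ is a uniform limit of Lipschitz maps into $\mathcal M$ that agree with it on $B$. To see this, extend $f|_B$ to a Lipschitz $\mathbb R^n$-valued map $f_1$. Approximate $f-f_1$ by Lipschitz maps vanishing on $B$, add $f_1$, and apply $\mathrm{pr}$.

**(F3) Cubical models.** A finite simplicial complex of dimension at most $k$ is homeomorphic to a union of closed faces, of dimension at most $k$, of a unit cube. The homeomorphism divides the vector of barycentric coordinates by its largest entry.

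**(F4) Maximal inequality.** For $q>1$, the discrete uncentered Hardy–Littlewood maximal operator is bounded on $\ell^q(\mathbb Z)$.

**(F5) Kolmogorov–Chentsov** [18, Theorem 3.23]. A process on $[0,1]^l$ with values in a complete separable metric space has a continuous modification if $\mathbb E\,d(u(z),u(z'))^q\le C|z-z'|^{b}$ for some $b>l$.

**(F6) Doubling measures** [19]. Every nonempty compact $K\subset\mathbb R^n$ is the support of a probability measure $\nu_0$ satisfying $\nu_0(B(y,2s))\le C\nu_0(B(y,s))$ for all $y\in K$ and $s>0$.

**(F7) Empirical processes** [20, Theorem 2.14.1]. Let $\mathcal F\subset C(K)$ be uniformly bounded, with sup-norm covering numbers polynomial in the inverse radius. For the empirical measure $\nu_N$, the quantity $\sup_{f\in\mathcal F}|\int f\,d(\nu_N-\nu)|$ has $L^q$ norm at most $CN^{-1/2}$. The constant depends only on these bounds and on $q$.

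## Appendix B. Proofs

### B.1 Ingredients of the Constructions

We first build the maps of Section 3.

**Lemma B.1 (Retraction onto a skeleton).** *Let $\mathcal S$ be a subcomplex of $Q$ containing $Q^{(j)}$, where $j\ge0$. There are a Lipschitz function $\lambda:Q\to[0,1]$ and a Borel map $P_{\mathcal S}:Q\to\mathcal S$, sending each simplex into itself, such that $\lambda=1$ and $P_{\mathcal S}=\mathrm{id}$ on $\mathcal S$, and*

$$\lambda(z)|P_{\mathcal S}(z)-P_{\mathcal S}(z')|\le C|z-z'|,\qquad\operatorname{vol}\{\lambda\le s\}\le Cs^{j+1}.$$

*Proof.* The case $j\ge n$ is trivial. For each simplex $F$, let $b_F$ be its barycenter and $\phi_F$ the hat function of $b_F$ in the barycentric subdivision. Then $\sum_F\phi_F=1$ and $\sum_F\phi_F(z)b_F=z$. The simplices with $\phi_F(z)>0$ form a chain of faces of the smallest simplex containing $z$. Put

$$\lambda=\sum_{F\subset\mathcal S}\phi_F,\qquad V=\sum_{F\subset\mathcal S}\phi_Fb_F.$$

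Where $\lambda>0$, set $P_{\mathcal S}=V/\lambda$. This point lies in the largest member of the chain that belongs to $\mathcal S$. Elsewhere, choose a fixed vertex of the smallest simplex containing $z$. The assertions on $\mathcal S$ and on simplices follow.

Since $V=\lambda P_{\mathcal S}$ everywhere,

$$\lambda(z)\big(P_{\mathcal S}(z)-P_{\mathcal S}(z')\big)=V(z)-V(z')+\big(\lambda(z')-\lambda(z)\big)P_{\mathcal S}(z'),$$

which gives the first estimate. In each $n$-simplex of the subdivision, $j+1$ of the barycentric coordinates correspond to simplices of dimension at most $j$. All of them are at most $\lambda$, which gives the second estimate. ∎

Taking $\mathcal S=Q^{(k-1)}$ gives $P$ and $\lambda_2$. The homotopy $H$ comes from (F2).

**Lemma B.2 (Extension).** *The map $\mathrm{pr}|_{\mathcal L}$ has a Lipschitz extension $\Phi:\mathcal L\cup Q^{(k)}\to\mathcal M$.*

*Proof.* Let $W$ be $\mathcal L$ with a cone attached over $\mathcal L^{(k-1)}$. The homotopy $H$ extends $\mathrm{pr}|_{\mathcal L}$ to $W$. The $(k-1)$-skeleton of $W$ lies in the cone. By cellular approximation, every map $\mathbb S^{j-1}\to W$ with $1\le j\le k$ is therefore null-homotopic.

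Hence the inclusion $\mathcal L\to W$ extends over the remaining simplices of $Q^{(k)}$, by induction on their dimension. Compose the two extensions and apply (F2). ∎

With $\mathcal S=\mathcal L\cup Q^{(k)}$, we obtain $\lambda_1$ and $R=\Phi\circ P_{\mathcal S}$, satisfying (2).

We next compare conditional laws. Let $D$ be the Euclidean diameter of $K$, and put $A=\exp(\max_{K_\mu\times K}c/\varepsilon)$. Write $h(\rho,\rho')=\|\sqrt{d\rho}-\sqrt{d\rho'}\|_2$ for the Hellinger distance, so that $h^2\le\min\{2,\mathrm{KL}\}$.

**Lemma B.3 (Conditional laws).** *For $\rho,\rho'\in\mathcal P(K)$ at Hellinger distance $h$,*

$$|\sigma(\rho)-\sigma(\rho')|\le Dh,\qquad|m(\rho)-m(\rho')|\le h\,(2\sigma(\rho)+Dh).\tag{5}$$

*For $\pi,\pi'\in\mathcal G$ and $x,x'\in K_\mu$,*

$$\sigma(\pi_x)\le A\sigma(\pi_{x'}),\qquad h(\pi_x,\pi'_x)\le2A\sqrt{\mathrm{KL}(\pi\|\pi')},\qquad|m(\pi_x)-m(\pi_{x'})|\le Cd(x,x').\tag{6}$$

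*Proof.* Let $\phi,\phi'$ be the square roots of the densities of $\rho,\rho'$, and let $m=m(\rho)$. Then

$$\sigma(\rho')\le\big\||y-m|\phi'\big\|_2\le\sigma(\rho)+Dh.$$

By symmetry this proves the first part of (5). The second follows from Cauchy–Schwarz applied to $m(\rho')-m=\int(y-m)(\phi'+\phi)(\phi'-\phi)$.

The inequality $\pi_x\le A^2\pi_{x'}$ gives the first part of (6). For both plans, the square root density at $x$ is obtained from the one at $x'$ by multiplying by the same function, with values in $[A^{-1/2},A^{1/2}]$, and normalizing in $L^2$. Thus $h(\pi_x,\pi'_x)\le2A\,h(\pi_{x'},\pi'_{x'})$. Squaring and integrating in $x'$ gives the second part.

Finally, reweighting a law on $K$ by $e^f$ moves its mean by at most $D\operatorname{osc}f$, as one sees by differentiating along $e^{tf}$. Apply this to $f=(c(x',\cdot)-c(x,\cdot))/\varepsilon$. ∎

By the last part of (6), the next lemma gives (4) without a seed.

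**Lemma B.4 (Deterministic dither).** *Suppose $\mu$ has no atoms, and fix $\Lambda>0$. There is a Borel map $a:K_\mu\to\mathbb R^n$ with $|a|\le r$ such that, for every $\Lambda$-Lipschitz $f:K_\mu\to\mathbb R^n$, the vector $f(X)+a(X)$ has a density at most $C(n,r)$.*

*Proof.* Fix a smooth probability density $\psi$ supported in the ball of radius $r$. Take nested finite Borel partitions $\mathcal A_j$ of $K_\mu$ whose cells have diameter at most $\Lambda^{-1}4^{-(n+2)j}$.

We construct Borel functions $a_j$ of $X$, with law $\psi$, such that $a_j$ is independent of $(\mathcal A_j,a_1,\dots,a_{j-1})$. We also maintain a uniform variable $V_j$, itself a function of $X$, that is independent of $(a_1,\dots,a_j)$. The variable $V_0$ exists because $\mu$ has no atoms.

Given $(a_1,\dots,a_{j-1})$, the variable $V_{j-1}$ is uniform. Conditioning further on the finite partition $\mathcal A_j$ leaves its law almost surely absolutely continuous. Its conditional distribution function therefore transforms it into a uniform variable independent of $(\mathcal A_j,a_1,\dots,a_{j-1})$. Split this variable into independent $a_j$ and $V_j$.

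Put $a=\sum_{j\ge1}2^{-j}a_j$. Because the partitions are nested, $a_j$ is independent of $(\mathcal A_j,(a_i)_{i\ne j})$. For $4^j\le|t|<4^{j+1}$, replace $f$ by a function that is constant on the cells of $\mathcal A_j$. This gives

$$\big|\mathbb E\,e^{it\cdot(f(X)+a(X))}\big|\le|t|\,4^{-(n+2)j}+|\widehat\psi(2^{-j}t)|\le C|t|^{-n-1},$$

since $|2^{-j}t|\ge|t|^{1/2}$ and $\widehat\psi$ decays rapidly. Fourier inversion proves the claim. ∎

### B.2 Proof of Theorem 4.1

**Fidelity.** For every $y\in K$ we have $d(T_\pi^{\mathrm{proj}},y)\le C|m-y|$. Indeed, the output is $\mathrm{pr}(m)$ if $|m-y|\le r$, and it always lies in a fixed compact set. Since $|m-y|\le CW_1(\pi_X,\delta_y)$, the surrogate is faithful.

Let $Y'$ be a conditionally independent copy of $Y$ given $X$. For every Borel $S$, Jensen's inequality gives

$$\|m-Y\|_q\le\|Y'-Y\|_q\le C\|d(Y',Y)\|_q\le2C\|d(S(X),Y)\|_q.\tag{7}$$

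Hence the surrogate is predictive.

**Upper Bound.** For $\pi,\pi'\in\mathcal G$, put $\Delta=\sup_x|m(\pi_x)-m(\pi'_x)|$. We claim that

$$\|d(T_\pi^{\mathrm{proj}},T^{\mathrm{proj}}_{\pi'})\|_q\le C\omega(\Delta),\tag{8}$$

with $\omega(0)=0$. We may assume $0<\Delta\le1$.

Let $v,v'$ be the two arguments of $R$, so that $|v-v'|\le2\Delta$. If $\operatorname{dist}(m,K)<2r$, then $v\in\mathcal L$ and $\lambda_1(v)=1$. Otherwise $v=m+a$. By (2) and (4), $\mathbb P(\lambda_1(v)\le s)\le Cs^{k+1}$ for $s<1$. Consequently,

$$\mathbb E\,d(R(v),R(v'))^q\le C\,\mathbb E\min\{1,\Delta/\lambda_1(v)\}^q\le C\Delta^q\Big(1+\int_\Delta^1s^{k-q}\,ds\Big).$$

If $\kappa=\infty$, the integral can be omitted because $\lambda_1\equiv1$. This proves (8). For the pairs defining $\mathcal E_T(\delta)$, equations (1), (5) and (6) give $\Delta\le C\delta$, and the upper bound follows.

**A Family of Test Plans.** Let $\nu_0\in\mathcal P(K)$ and $g,g'\in C(K)$. The second marginal of $\pi_{\nu_0,g}$ is $\nu=f\nu_0$, with $f$ continuous and positive. A coupling of Gibbs form is optimal for its own marginals, so

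$$\pi_{\nu_0,g}=\pi^\star_\nu,\qquad\pi_{\nu_0,g'}=\pi_{\nu,\,g'-\varepsilon\log f}.\tag{9}$$

Thus any two such plans form a pair of the kind used to define $\mathcal E_T$.

Now let $\nu_0$ have support $K$. Let $Z$ be a union of faces of a unit cube, $\gamma:Z\to\mathcal M$ a Lipschitz map, and $\theta\in(0,1]$. For $z=(\xi,s)\in Z\times[0,1]$, define

$$g_z(y)=-\frac{\varepsilon s}{\theta}\,d(y,\gamma(\xi)),\qquad\pi^z=\pi_{\nu_0,g_z},\qquad u(z)=T_{\pi^z}(X,U).$$

The random point $u(\xi,0)$ does not depend on $\xi$. Hoeffding's lemma gives $\mathrm{KL}(\pi^z\|\pi^{z'})\le\operatorname{osc}(g_z-g_{z'})^2/(8\varepsilon^2)$. By (1) and (9),

$$\|d(u(z),u(z'))\|_q\le\mathcal E_T\big(C|z-z'|/\theta\big),\tag{10}$$

with $C$ independent of $\theta$.

At $s=1$ the conditionals concentrate. If $\gamma(\xi)\in K^\eta$, then for all $x\in K_\mu$,

$$\pi_x^{(\xi,1)}\{y:d(y,\gamma(\xi))>3\eta\}\le\frac{Ae^{-\eta/\theta}}{\inf_{y\in K}\nu_0(B(y,\eta))}.\tag{11}$$

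The denominator is positive by compactness.

First let $Z$ consist of two points, mapped to distinct points of $K$. If $T$ is faithful or predictive, (11) shows that $u(\xi,1)\to\gamma(\xi)$ in $L^q$ as $\theta\downarrow0$. Fix a small $\theta$ and divide both segments of $Z\times[0,1]$ into $L$ steps. The triangle inequality and (10) give $2L\,\mathcal E_T(C/L)\ge C^{-1}$. Hence, in both classes,

$$\mathcal E_T(\delta)\ge C^{-1}\delta\qquad(0<\delta\le1).\tag{12}$$

This settles $\kappa=\infty$. For finite $\kappa=k$, we show that topology forces a jump on every translate of every sufficiently fine grid.

**Lemma B.5 (Jumps at all scales).** *Let $E\subset\mathcal M$ be compact, with closed Euclidean $r_0$-neighborhood contained in $\mathcal N$. Let $Z$ be a union of faces of dimension at most $k$ of a unit cube. Let $\gamma:Z\to E$ be continuous and not null-homotopic in $\mathcal M$.*

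*Suppose random points $u(z)\in E$ are indexed by the points of $Z\times[0,1]$ with coordinates in $L^{-1}\mathbb Z$. Suppose that, almost surely, $u(\xi,0)$ does not depend on $\xi$ and $|u(\xi,1)-\gamma(\xi)|\le r_0/2$ for all lattice points $\xi$. If $L\ge L_0$, there are lattice points with $|z-z'|=1/L$ and*

$$\|u(z)-u(z')\|_q\ge C^{-1}\omega(1/L).$$

*Here $L_0$ and $C$ depend only on $Z,\gamma,r_0,k,q$.*

*Proof.* Fix an outcome and put $r_1=r_0/(k+1)$. For a lattice point $z$, let $I(z)=\{i:0<z_i<1\}$, so that $|I(z)|\le k+1$. For $i\in I(z)$, the unit segment through $z$ in direction $i$ lies in $Z\times[0,1]$. Define

$$G(z)=\max\frac{|u(z)-u(z')|}{L|z-z'|},$$

where $z'\ne z$ ranges over the lattice points of these segments. Set $G(z)=0$ if $I(z)$ is empty. Let $\mathfrak m$ give mass $L^{-|I(z)|}$ to $z$.

*Step 1: every fine grid has a jump.* Choose $\eta_0\in(0,1/2)$ so that $\gamma$ oscillates by at most $r_0/2$ on boxes in $Z$ with sides at most $\eta_0$. Let $1\le\ell\le\eta_0L$ be an integer. In each coordinate, choose a residue class modulo $\ell$, and retain $0$, $1$ and the values $j/L$ with $j$ in that class. The resulting grid divides $Z\times[0,1]$ into boxes of dimension at most $k+1$ and sides at most $\ell/L$.

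Suppose $u$ changes by at most $r_1$ along every edge of this grid. Its multilinear interpolation $\bar u$ is continuous and, on each box, stays within $r_0$ of a vertex value. Thus $\mathrm{pr}\circ\bar u$ is a homotopy from a constant to $\mathrm{pr}\circ\bar u(\cdot,1)$. Moreover, $|\bar u(\cdot,1)-\gamma|\le r_0$, so projecting segments gives a further homotopy to $\gamma$. This contradicts the choice of $\gamma$.

Some edge therefore has increment greater than $r_1$. If it has direction $i$, then one of its endpoints $z$ satisfies $i\in I(z)$, because the edge is shorter than $1$. At this grid point, $G(z)>r_1/\ell$.

*Step 2: averaging over grids.* Choose the residue classes independently and uniformly. A lattice point $z$ belongs to the grid with probability $\ell^{-|I(z)|}$. By Step 1,

$$1\le\sum_{z:\,G(z)>r_1/\ell}\ell^{-|I(z)|}\le(L/\ell)^{k+1}\,\mathfrak m\{G>r_1/\ell\}.$$

Summing over $\ell=2^j$, we obtain for large $L$

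$$\int G^q\,d\mathfrak m\ge(1-2^{-q})\,r_1^q\sum_{1\le2^j\le\eta_0L}2^{-jq}\Big(\frac{2^j}{L}\Big)^{k+1}\ge C^{-1}\omega(1/L)^q.\tag{13}$$

For $q<k+1$ use the last term, and for $q>k+1$ use the first. For $q=k+1$, there are of order $\log L$ equal terms.

*Step 3: comparison with neighboring increments.* On each lattice segment, the quotients defining $G$ are bounded by averages of neighboring increments. By (F4), the sum of the $q$th powers of their maxima is at most $C$ times the sum of the $q$th powers of the $L$ increments.

A face of dimension $j$ has at most $L^{j-1}$ interior segments in each direction, and its interior points have mass $L^{-j}$. Summing over faces and taking expectations gives

$$\mathbb E\int G^q\,d\mathfrak m\le C\max_{|z-z'|=1/L}\mathbb E|u(z)-u(z')|^q.$$

Together with (13), this proves the lemma. ∎

**Conclusion.** Let $T$ be faithful and $\kappa=k<\infty$. Let $E$ be the closed geodesic neighborhood of $K$ of radius $1+\beta(\operatorname{diam}K)$. It is compact and almost surely contains each $T_\pi$. Choose $r_0$ as in Lemma B.5. Then choose $\eta\in(0,1)$ so that points of $E$ at geodesic distance at most $\beta(5\eta)+\eta$ are at Euclidean distance at most $r_0/2$.

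By the definition of $\kappa$ and (F1)–(F3), there is a Lipschitz map $\gamma:Z\to K^\eta$ that is not null-homotopic, with $Z$ as in the lemma. For each $\xi$, pick $y_\xi\in K$ within $\eta$ of $\gamma(\xi)$. By (11), we can fix $\theta$ so that

$$W_1(\pi_x^{(\xi,1)},\delta_{y_\xi})\le5\eta\qquad\text{for all }x,\xi.$$

Faithfulness gives $|u(\xi,1)-\gamma(\xi)|\le r_0/2$ almost surely. Lemma B.5 and (10) yield $\mathcal E_T(C/L)\ge C^{-1}\omega(1/L)$ for $L\ge L_0$. Taking $L=\max\{L_0,\lceil C/\delta\rceil\}$ completes the proof. ∎

### B.3 Proof of Theorem 4.2

If $\kappa=\infty$ or $q>\kappa(\kappa+1)$, Theorem 4.1 gives the upper bound. Otherwise we use $T=T^{\mathrm{con}}$. In this range,

$$1/\alpha=\max\{1,(q-k)/k\}.$$

**Fidelity.** Put $\bar\sigma=\sup_x\sigma(\pi_x)$. By (3), (4) and the definition of $w$,

$$\mathbb P(\tau<1)\le\mathbb P\big(\lambda_2(m+a)<3w\big)\le C\bar\sigma^q.\tag{14}$$

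On $\{\tau=1\}$ the output is $\mathrm{pr}(m)$, and it always lies in a fixed compact set. Hence

$$\|d(T_\pi,Y)\|_q\le C\|m-Y\|_q+C\bar\sigma.$$

By (6), $\bar\sigma\le A\|m-Y\|_2\le A\|m-Y\|_q$. Now (7) shows that $T$ is predictive.

**Upper Bound.** Let $\pi\ne\pi'$ belong to $\mathcal G$, and use primes for the quantities attached to $\pi'$. Set

$$\bar h=\sup_xh(\pi_x,\pi'_x),\qquad\eta=\bar h\,\bar\sigma^{-1/\alpha},$$

with $\eta=\infty$ if $\bar\sigma=0$. By (1) and (6), it suffices to prove

$$\|d(T_\pi,T_{\pi'})\|_q\le C\bar h^\alpha.\tag{15}$$

Let $\eta_*\in(0,1)$ be a small constant, fixed below.

*Case 1: $\eta>\eta_*$.* Then $\bar\sigma\le C\bar h^\alpha$, and (5) gives $\bar\sigma'\le C\bar h^\alpha$. When $\tau=\tau'=1$, the outputs differ by at most $C|m-m'|\le C\bar h$. By (14), the remaining event contributes at most $C(\bar\sigma+\bar\sigma')$ to the $L^q$ norm. This proves (15).

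*Case 2: $\eta\le\eta_*$.* Since $\bar\sigma/A\le\sigma\le\bar\sigma\le D$, the formula for $1/\alpha$ gives

$$\bar h/\sigma\le C\eta,\qquad\bar h\sigma/w\le C\eta.$$

Write $b=\lambda_2(m+a)$. By (5) and the Lipschitz continuity of $\lambda_2$,

$$|w-w'|+|m-m'|+|b-b'|\le C\eta w.$$

Choose $\eta_*$ so that the right side is at most $w/10$. There are three possibilities.

- If $b\ge3w$, then $\tau=\tau'=1$, and the outputs differ by at most $C\bar h$.
- If $b\le w/2$, then $\tau=\tau'=0$, and the outputs agree.
- If $w/2<b<3w$, then $w,w'<4$, so $\sigma,\sigma'<r$ and both paths $\Gamma$ are defined. By (3) and the Lipschitz continuity of $H$ and $\mathrm{pr}$,
$$d(T_\pi,T_{\pi'})\le C\big(|\tau-\tau'|+|m-m'|/b\big)\le C\eta.$$

The last event has probability at most $C\bar\sigma^q$ by (14). The $L^q$ error is therefore at most $C\bar h+C\eta\bar\sigma$. Since $\eta\bar\sigma=\eta^{1-\alpha}\bar h^\alpha\le\bar h^\alpha$, we obtain (15).

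**Lower Bound.** For $q\le2\kappa$, use (12). Otherwise $\kappa=k$ is finite and $\alpha=\max\{k/(q-k),(k+1)/q\}$. Suppose that $T$ is predictive and $\mathcal E_T(\delta)=O(\delta^{\alpha'})$ with $\alpha'>\alpha$.

Take a Lipschitz map into a very small neighborhood of $K$ that is not null-homotopic, defined on a cubical model $Z$ of dimension at most $k$. Compose it with the Lipschitz retraction onto $K$. By (F1), this gives a Lipschitz map $\gamma:Z\to K$ that is not null-homotopic in $\mathcal M$.

Use the test plans of Appendix B.2, with $\nu_0$ given by (F6). The constants $C$ below are independent of $\theta$. For $y_0\in K$, doubling and a decomposition into dyadic annuli give

$$\int d(y,y_0)^qe^{-d(y,y_0)/\theta}\,\nu_0(dy)\le C\theta^q\nu_0(B(y_0,\theta))\le C\theta^q\int e^{-d(y,y_0)/\theta}\,\nu_0(dy).$$

Thus $\|d(Y,\gamma(\xi))\|_q\le C\theta$ under $\pi^{(\xi,1)}$. Predictivity with $S\equiv\gamma(\xi)$, together with (10), yields

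$$\|d(u(\xi,1),\gamma(\xi))\|_q\le C\theta,\qquad\|d(u(z),u(z'))\|_q\le C(|z-z'|/\theta)^{\alpha'},\tag{16}$$

the second estimate holding for $|z-z'|\le\theta/C$.

For fixed $\theta$, the triangle inequality extends this Hölder estimate to each whole face, with a larger constant. Since $\alpha'q>k+1$, (F5) gives a continuous modification of $u$ on each face of $Z\times[0,1]$. These modifications agree almost surely on common faces, by comparison on countable dense sets. The resulting process is constant on $Z\times\{0\}$. Hence $u(\cdot,1)$ is almost surely null-homotopic.

We now show that it is also uniformly close to $\gamma$. There are at most $C2^{jk}$ points of $Z$ with coordinates in $2^{-j}\mathbb Z$. Choose $j_0$ with $2^{-j_0}\asymp\theta^{1+1/\alpha'}$. Use the first estimate in (16) at level $j_0$, and the second between successive finer levels. Bounding the $q$th power of each maximum by a sum, we get for small $\theta$

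$$\begin{aligned}\Big\|\sup_\xi d(u(\xi,1),\gamma(\xi))\Big\|_q&\le C2^{j_0k/q}\theta+C\sum_{j\ge j_0}2^{jk/q}\Big(\frac{2^{-j}}\theta\Big)^{\alpha'}+C2^{-j_0}\\&\le C\theta^{\,1-\frac kq(1+1/\alpha')}.\end{aligned}$$

The series converges because $\alpha'>k/q$. The final exponent is positive because $\alpha'>k/(q-k)$. For small $\theta$, (F1) therefore makes $u(\cdot,1)$ homotopic to $\gamma$ with positive probability. This is a contradiction. ∎

### B.4 Proof of Corollary 4.3

With the seeded dither, both surrogates are functions of $(\pi_X,U)$ whose definitions involve neither $\mu$ nor $\varepsilon$. In the proofs of (8) and (15), these data enter only through the factor $A$ that compares different source points.

Apply those proofs conditionally on $X=x$, where no such comparison is needed. Write $h_x=h(\pi_x,\pi'_x)$. The conditional mean squared error is at most $C\omega(h_x)^2$ for $T^{\mathrm{proj}}$. It is at most $Ch_x^2$ for the surrogate of Theorem 4.2, since $\alpha=1$ when $q=2$. Both constants depend only on $\mathcal M$ and $K$.

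Integrate in $x$, using $\int h_x^2\,d\mu\le\mathrm{KL}(\pi\|\pi')$, identity (1), and $\omega(h_x)^2\le(1+h_x^2/\delta^2)\,\omega(\delta)^2$. ∎

### B.5 Proof of Corollary 4.4

**Lower Bound.** We use Le Cam's two-point method. Take a pair $\pi=\pi_\nu^\star$, $\pi'=\pi_{\nu,g}$ with $\mathrm{KL}(\pi\|\pi')\le1/N$. By (9), $\pi'=\pi^\star_{\nu'}$ for its second marginal $\nu'$, and $\mathrm{KL}(\nu\|\nu')\le1/N$.

By Pinsker's inequality, the two sample laws share mass at least $1-2^{-1/2}$. For any estimator, the $q$th powers of the two risks therefore sum to at least

$$(1-2^{-1/2})\,2^{1-q}\,\|d(T_\pi,T_{\pi'})\|_q^q.$$

Take the supremum over pairs.

**Upper Bound.** We use the classical contraction of soft $c$-transforms:

$$\operatorname{osc}(\mathcal T_\nu g-\mathcal T_\nu g')\le(1-A^{-1})\operatorname{osc}(g-g').\tag{17}$$

To verify it, differentiate along $g_t=g'+t(g-g')$. The derivative at $x$ is minus the mean of $g-g'$ under a Gibbs conditional. Each such conditional dominates $A^{-1}$ times the probability measure proportional to $e^{g_t/\varepsilon}\nu$, which does not depend on $x$. The same bound holds for the transform $\mathcal T_\mu$ in the other direction.

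Let $g$ and $\hat g$ be the Schrödinger potentials for $\nu$ and $\nu_N$, extended to $K$ by $g=\mathcal T_\mu\mathcal T_\nu g$ and $\hat g=\mathcal T_\mu\mathcal T_{\nu_N}\hat g$. Normalize $\max_Kg=0$. Since $\operatorname{osc}g\le\varepsilon\log A$, we have $e^{(g-c)/\varepsilon}\in[A^{-2},1]$. Put

$$E_N=\sup_{x\in K_\mu}\ \max_{\phi\in\{1,y_1,\dots,y_n\}}\Big|\int\phi\,e^{(g-c(x,\cdot))/\varepsilon}\,d(\nu_N-\nu)\Big|.$$

These functions are uniformly bounded and Lipschitz in the parameter $x$. By (F7), $\|E_N\|_q\le CN^{-1/2}$ uniformly in $\nu$.

Applying (17) to the two fixed-point equations gives

$$\operatorname{osc}(\hat g-g)\le A\operatorname{osc}(\mathcal T_{\nu_N}g-\mathcal T_\nu g)\le CE_N.$$

Replacing first $\nu$ by $\nu_N$ and then $g$ by $\hat g$ thus moves every conditional mean by at most $CE_N$. By (8), the estimator $T^{\mathrm{proj}}_{\pi^\star_{\nu_N}}$ has risk at most

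$$C\|\omega(E_N)\|_q\le C\omega(N^{-1/2})\,\|1+\sqrt NE_N\|_q\le C\omega(N^{-1/2}).\qquad∎$$

### B.6 Proof of Proposition 5.1

Both surrogates minimize $z\mapsto\int\phi(d(z,y))\,\pi_x(dy)$ for a continuous, strictly increasing, strictly convex $\phi$ on $[0,\pi]$. Namely, $\phi(s)=s^2$, or $\phi(s)=-e^{-s^2/4t}$ with $t\ge\pi^2/2$.

Pick $v\in K_\mu$, and let $\rho_0$ be uniform on the equator orthogonal to $v$. Every point has mean distance $\pi/2$ to $\rho_0$. By Jensen's inequality, the minimizers for $\rho_0$ are exactly $\pm v$. By compactness, every law sufficiently close to $\rho_0$ in total variation has all its minimizers within $\pi/4$ of $\{v,-v\}$.

Fix $b\in(0,1)$ with $b/(1-b)>A$, and define

$$\nu_\pm=(1-\eta)\rho_0+\eta\big(b\,\delta_{\pm v}+(1-b)\,\delta_{\mp v}\big),\qquad\pi^\pm=\pi_{\nu_\pm,0}.$$

The cost $c(v,\cdot)$ is constant on the equator. Hence the localization above applies to $\pi_x^\pm$ for all $x$ in a fixed neighborhood $B$ of $v$ and all small $\eta$.

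The law $\pi_x^+$ gives more mass to $v$ than to $-v$. Reflecting a point of the open hemisphere around $-v$ across the equator therefore strictly lowers its objective. Thus, on $B$, the point $T_{\pi^+}$ lies within $\pi/4$ of $v$. Likewise, $T_{\pi^-}$ lies within $\pi/4$ of $-v$.

The function $\log(d\nu_-/d\nu_+)$ extends continuously to $\mathbb S^2$, so (9) applies to this pair. It vanishes on the equator and is bounded at the poles, which have conditional mass $O(\eta)$. Hence $\mathrm{KL}(\pi^+\|\pi^-)=O(\eta)$. Letting $\eta\downarrow0$ gives, for every $\delta>0$,

$$\mathcal E_T(\delta)\ge\tfrac\pi2\,\mu(B)^{1/q}>0.\qquad∎$$
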